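# A Short Proof of Strong Consistency for Data-Driven Histogram Estimates of Mutual Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Silva and Narayanan gave five conditions under which a histogram estimate of mutual information (MI), built on a data-dependent partition with product cells, is strongly consistent for a distribution with a density. This note gives a short, self-contained proof of their theorem. One symmetrization bound controls the relative error of every probability in the estimate, and the rest of the argument is deterministic. Two of the five conditions are not needed, and the MI may be infinite. For statistically equivalent blocks and median trees, the proof yields strong consistency for every density whenever the prescribed number of points per cell is $o(n)$ and grows faster than $\log n$.

## I. INTRODUCTION

Let $Z=(X,Y)$ be a random vector in $\mathbb R^p\times\mathbb R^q=\mathbb R^d$ whose law $P$ has a Lebesgue density, and let $Q=P_X\times P_Y$. The product of the marginal densities is positive $P$-almost everywhere, so $f=dP/dQ$ exists. The mutual information is

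$$
I(X;Y)=\int\varphi(f)\,dQ\in[0,\infty],\qquad \varphi(x)=x\log x, \tag{1}
$$

with natural logarithms and $\varphi(0)=0$.

One way to estimate (1) from an i.i.d. sample is to adapt a partition of $\mathbb R^d$ to the data and use the empirical frequencies of its cells, as Darbellay and Vajda did [4]. Silva and Narayanan [1, Theorem 2] proved a general strong consistency theorem for estimates of this kind (see also [2]). The proof in [1] splits the estimation error into three entropy terms. It bounds them with the Vapnik–Chervonenkis inequality [8] and the Lugosi–Nobel inequality for families of partitions [5]. It also imports two results from the authors' work on divergence estimation (see [3]), one on ratios of cell probabilities and one on the approximation error. Later analyses of related estimates [6], [7] likewise use bounds that depend on the complexity of whole partitions.

The proof given here does not split the MI into entropies. Uniform convergence of the ratios of empirical to true probabilities, which is one of several ingredients in [1], then controls the estimation error by itself. No inequality for families of partitions is needed, and the two conditions that served that inequality can be dropped. The only results used without proof are the inequalities of Markov, Jensen and Hoeffding, the lemmas of Borel–Cantelli and Fatou, and basic facts about $L^1$.

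The individual techniques are classical. Lemma 1 is a square-root form of the Vapnik–Chervonenkis relative deviation bounds [9], [10, Theorem 5.1], proved by the usual symmetrization; see [11] for recent refinements. Convergence of quantized divergences is studied in general in [12], [13], and the case needed here follows from the standard $L^1$ argument for histograms (cf. [5]). The averaging of side lengths in Section V follows the treatment of median trees in [14, Ch. 20]. The contribution is the short route through these ideas and the weaker hypotheses it allows.

## II. PRELIMINARIES

### A. Data-Dependent Partitions

Let $Z_1,Z_2,\dots$ be i.i.d. with law $P$. Write $\mathbb P$ for the underlying probability and $P_n$ for the empirical measure of $Z_1,\dots,Z_n$. A *partition scheme* assigns to each $n$ and each sample of size $n$ a finite Borel partition of $\mathbb R^d$. The partition assigned to $Z_1,\dots,Z_n$ is denoted by $\pi_n$.

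The usual measurability convention applies: sets chosen from the data, such as the listed cells of $\pi_n$ and their factors, have indicators that are jointly measurable in the sample and the point.

### B. Combinatorial Indicator of Complexity

For a class $\mathcal C$ of Borel sets, the *shatter coefficient* $S_n(\mathcal C)$ is the maximum over $z_1,\dots,z_n$ of the number of distinct patterns $(1_B(z_1),\dots,1_B(z_n))$ with $B\in\mathcal C$. A pattern on $2n$ points is a pair of patterns on $n$ points, so $S_{2n}(\mathcal C)\le S_n(\mathcal C)^2$.

### C. A Concentration Inequality

For independent uniform signs $\sigma_i$, real numbers $a_i$ and $t>0$, Hoeffding's inequality [15] states that

$$
\mathbb P\Big(\big|\textstyle\sum_i\sigma_ia_i\big|>t\sqrt{\sum_i a_i^2}\Big)\le 2e^{-t^2/2}. \tag{2}
$$

**LEMMA 1:** Let $B\in\mathcal C$ be chosen as a function of $Z_1,\dots,Z_n$. For every $t>0$,

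$$
\mathbb P\Big(\big|\sqrt{nP_n(B)}-\sqrt{nP(B)}\big|>t+2\Big)\le 4\,S_n(\mathcal C)^2e^{-t^2/2}.
$$

*Proof:* Draw an independent second sample $Z_1',\dots,Z_n'$ from $P$. Let $N$ and $N'$ count the points of the two samples in $B$, and put $m=nP(B)$. Given the first sample, $N'$ has mean $m$ and variance at most $m$. Hence $|\sqrt{N'}-\sqrt m|\le|N'-m|/\sqrt m$ has conditional mean at most $1$ (if $m=0$, then $N'=0$ a.s.). By Markov's inequality, it is at most $2$ with conditional probability at least $1/2$. The probability in the lemma is therefore at most

$$
2\,\mathbb P\big(|\sqrt N-\sqrt{N'}|>t\big)\le 2\,\mathbb P\big(|N-N'|>t\sqrt{N+N'}\big). \tag{3}
$$

Now exchange $Z_i$ and $Z_i'$ whenever an independent uniform sign $\sigma_i$ equals $-1$. This preserves the joint law of the samples. Condition on the $2n$ points before the exchange. The chosen set depends on the signs, but its pattern $(b_i,b_i')=(1_B(Z_i),1_B(Z_i'))$ on these points is one of at most $S_n(\mathcal C)^2$ possibilities. For each fixed pattern, the counts after the exchange satisfy

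$$
N-N'=\sum_i\sigma_i(b_i-b_i'),\qquad N+N'\ge\sum_i(b_i-b_i')^2 .
$$

By (2) and a union bound over patterns, the last probability in (3) is at most $2S_n(\mathcal C)^2e^{-t^2/2}$. ∎

## III. HISTOGRAM-BASED CONSTRUCTION

As in [1], every cell is required to be a product $A=A_1\times A_2$ with $A_1\subset\mathbb R^p$ and $A_2\subset\mathbb R^q$. The partition itself need not be a product of partitions. Put

$$
Q_n(A)=P_n(A_1\times\mathbb R^q)\,P_n(\mathbb R^p\times A_2).
$$

The estimate is

$$
\hat I_n=\sum_{A\in\pi_n}P_n(A)\log\frac{P_n(A)}{Q_n(A)}, \tag{4}
$$

where cells with $P_n(A)=0$ contribute zero.

## IV. MAIN CONSISTENCY RESULT

Let $\mathcal C_{1,n}$ and $\mathcal C_{2,n}$ be the classes of all first factors $A_1$ and all second factors $A_2$ of cells that the scheme can produce from samples of size $n$. Set

$$
s_n=S_n(\mathcal C_{1,n})\,S_n(\mathcal C_{2,n}).
$$

Let $U_n(\delta)$ be the union of the cells of $\pi_n$ whose diameter exceeds $\delta$.

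**THEOREM 1:** Let $P$ have a density and let the scheme have product cells. Suppose that, for a deterministic sequence $k_n$,

- **(a)** almost surely, for all large $n$, every cell of $\pi_n$ contains at least $k_n>0$ sample points;
- **(b)** $\log(ns_n)/k_n\to0$;
- **(c)** for each $\delta>0$, $P(U_n(\delta))\to0$ almost surely.

Then $\hat I_n\to I(X;Y)$ almost surely, whether $I(X;Y)$ is finite or infinite.

*Proof:* **Step 1: relative errors.** Let $\mathcal F_n$ be the finite list of sets $A$, $A_1\times\mathbb R^q$ and $\mathbb R^p\times A_2$ with $A\in\pi_n$. Whatever the sample, these sets lie in a fixed class whose shatter coefficient is at most $3s_n$. Apply Lemma 1 to the first $B\in\mathcal F_n$ that maximizes $|\sqrt{nP_n(B)}-\sqrt{nP(B)}|$, with $t_n=2\sqrt{\log(3ns_n)}$. The resulting bound is $4/n^2$, which is summable. Each $B\in\mathcal F_n$ contains a cell, so $nP_n(B)\ge k_n$ by (a). By Borel–Cantelli, almost surely for all large $n$,

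$$
\max_{B\in\mathcal F_n}\left|\sqrt{\frac{P(B)}{P_n(B)}}-1\right|\le\frac{t_n+2}{\sqrt{k_n}}, \tag{5}
$$

and the right side tends to zero by (b).

Fix a sample sequence for which (5) holds eventually and (c) holds for all rational $\delta>0$. The rest of the proof is deterministic. Take $n$ large enough that $P(A)$ and $Q(A)$ are positive for all cells, as (5) allows. Let $f_n$ equal $r_A=P(A)/Q(A)$ on each cell $A$, and put

$$
D_n=\sum_{A\in\pi_n}P(A)\log r_A=\int\varphi(f_n)\,dQ .
$$

**Step 2: estimation error.** By (5), the ratios $u_A=P_n(A)/P(A)$ and $v_A=Q_n(A)/Q(A)$ tend to $1$ uniformly over the cells. Thus $|u_A-1|\le\epsilon_n$ and $|\log(u_A/v_A)|\le\epsilon_n$ for all $A\in\pi_n$, with $\epsilon_n\to0$. Since $P_n(A)/Q_n(A)=r_Au_A/v_A$,

$$
\hat I_n-D_n=\sum_{A}P_n(A)\log\frac{u_A}{v_A}+\sum_A(u_A-1)\,Q(A)\,\varphi(r_A).
$$

From $\varphi\ge-1/e$ we get $|\varphi|\le\varphi+1$, and therefore

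$$
|\hat I_n-D_n|\le\epsilon_n(D_n+2). \tag{6}
$$

So it suffices to prove $D_n\to I(X;Y)$. This includes the infinite case, because (6) gives $\hat I_n\ge(1-\epsilon_n)D_n-2\epsilon_n$.

**Step 3: approximation error.** The number $r_A$ is the $Q$-average of $f$ over $A$. Jensen's inequality therefore gives $D_n\le I(X;Y)$. Also, for any constant $c$,

$$
\int_A|f-r_A|\,dQ\le\int_A|f-c|\,dQ+Q(A)|r_A-c|\le2\int_A|f-c|\,dQ. \tag{7}
$$

Given $\epsilon>0$, choose a continuous, compactly supported $h$ with $\int|f-h|\,dQ\le\epsilon$. Choose a rational $\delta>0$ such that $h$ varies by at most $\epsilon$ on every set of diameter at most $\delta$. In (7), take $c$ to be a value of $h$ on $A$ if $\operatorname{diam}A\le\delta$, and take $c=0$ otherwise. Summing over the cells gives

$$
\int|f-f_n|\,dQ\le4\epsilon+2P(U_n(\delta)).
$$

By (c), $f_n\to f$ in $L^1(Q)$. Pass to a subsequence along which $D_n$ tends to its lower limit and $f_n\to f$ holds $Q$-almost everywhere. Since $\varphi$ is continuous and bounded below, Fatou's lemma gives $\liminf D_n\ge\int\varphi(f)\,dQ=I(X;Y)$. ∎

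The theorem of Silva and Narayanan is a special case. To state it, let $\mathcal A_n$ be the family of all partitions that the scheme can produce from $n$ points. Let $\mathcal M(\mathcal A_n)$ be the supremum of their numbers of cells, and let $\Delta_n^*(\mathcal A_n)$ be the largest number of distinct partitions they induce on a set of $n$ points.

**COROLLARY 1** ([1, Theorem 2])**:** Let $P$ have a density and let the scheme have product cells. Suppose that, for some $\tau\in(0,1)$,

- **c.1** $\log S_n(\mathcal C_{i,n})=o(n^\tau)$ for $i=1,2$;
- **c.2** $\log\Delta_n^*(\mathcal A_n)=o(n^\tau)$;
- **c.3** $\mathcal M(\mathcal A_n)=o(n^\tau)$;
- **c.4** for every sample, each cell satisfies $P_n(A)\ge k_n/n$, where $k_n/n^{(1+\tau)/2}$ has a positive limit;
- **c.5** for each $\delta>0$, $P(U_n(\delta))\to0$ almost surely.

Then $\hat I_n\to I(X;Y)$ almost surely.

*Proof:* Conditions c.4 and c.5 give (a) and (c). By c.1, $\log(ns_n)=o(n^\tau)$, which is $o(k_n)$ because $\tau<(1+\tau)/2$. This gives (b). ∎

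**REMARK 1:** Conditions c.2 and c.3 were not used. When the entropies are treated separately, as in [1], the error $\sum_A|P_n(A)-P(A)|$ is multiplied by the diverging factor $\log(n/k_n)$, so it must be shown to vanish at a rate. In (6) the logarithm of the ratio is kept whole. The multiplier is then $D_n+2$, which is controlled by the quantity being estimated, and no rate is needed.

## V. APPLICATIONS

This section is not needed for the main result. It uses Theorem 1 to widen the range of design parameters for the two schemes of [1], where the number of points per cell is of order $n^\alpha$ with $2/3<\alpha<1$.

Both schemes produce boxes, meaning products of intervals, by cutting at order statistics. Since $P$ has a density, there are almost surely no ties in any coordinate. For a box $A$, let $w_j(A)$ be the standard Gaussian measure of its $j$th side. For a partition $\pi$ into boxes, put

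$$
W_j(\pi)=\sum_{A\in\pi}P_n(A)\,w_j(A).
$$

The trivial partition has $W_j=1$, and no cut increases $W_j$. Since $w_j$ is additive under cuts in coordinate $j$, the following also holds.

**(∗)** If every cell is cut in coordinate $j$ into pieces that each hold at most a fraction $\theta$ of its sample points, then $W_j$ is multiplied by at most $\theta$.

**LEMMA 2:** Let $P$ have a density. Suppose that all cells are boxes, that (a) holds with $k_n/\log n\to\infty$, and that $W_j(\pi_n)\to0$ almost surely for each $j$. Then $\hat I_n\to I(X;Y)$ almost surely.

*Proof:* Intervals produce at most $(n+1)^2$ patterns on $n$ points, so $s_n\le(n+1)^{2d}$ and (b) holds. Inequality (5) used only (a) and (b). Hence, almost surely, $P(A)\le2P_n(A)$ for all cells once $n$ is large.

Fix $\delta,R>0$. A box of diameter greater than $\delta$ that meets $K=[-R,R]^d$ has a side longer than $\delta/\sqrt d$ that meets $[-R,R]$. Such a box satisfies $\sum_jw_j(A)\ge\gamma$ for a constant $\gamma=\gamma(\delta,R,d)>0$. Consequently, for large $n$,

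$$
P(U_n(\delta))\le P(K^c)+\frac2\gamma\sum_{j=1}^dW_j(\pi_n).
$$

Letting $n\to\infty$ and then $R\to\infty$ proves (c), and Theorem 1 applies. ∎

### A. Statistically Equivalent Blocks

Gessaman's scheme [16] takes an integer $1\le l_n\le n$ and sets $T_n=\lfloor(n/l_n)^{1/d}\rfloor$. At stage $j=1,\dots,d$, each current cell is cut in coordinate $j$ into $T_n$ pieces. If the cell holds $m$ points, the first $T_n-1$ pieces receive $\lfloor m/T_n\rfloor$ points each, and the last receives the rest.

**THEOREM 2:** If $l_n/\log n\to\infty$ and $l_n/n\to0$, then the estimate (4) on Gessaman's partition is strongly consistent for every $P$ with a density.

*Proof:* By induction, each cell holds at least $l_nT_n^{d-j}$ points after stage $j$. This gives (a) with $k_n=l_n$. A cell about to be cut holds $m\ge l_nT_n$ points, and each of its pieces receives at most $m/T_n+T_n$ of them. By (∗), $W_j(\pi_n)\le1/T_n+1/l_n\to0$, and Lemma 2 applies. ∎

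### B. Tree-Structured Data-Dependent Partition

Fix an integer $1\le k_n\le n$ and start from $\mathbb R^d$. A cell with $m$ points is cut at its order statistic of rank $\lceil m/2\rceil$, with the coordinate cycling through $1,\dots,d$ as the depth increases. The cut is made exactly when both pieces would hold at least $k_n$ points.

**THEOREM 3:** If $k_n/\log n\to\infty$ and $k_n/n\to0$, then the estimate (4) on this tree is strongly consistent for every $P$ with a density.

*Proof:* The stopping rule gives (a). A cell at depth $i$ holds at least $\lfloor n/2^i\rfloor$ points, so the tree is complete down to depth $L_n=\lfloor\log_2(n/k_n)\rfloor$, and $L_n\to\infty$. For $m\ge2$ we have $\lceil m/2\rceil\le2m/3$. By (∗), $W_j(\pi_n)\le(2/3)^{\lfloor L_n/d\rfloor}\to0$, and Lemma 2 applies. ∎
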